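# The Number of Solutions of Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many solutions a generalized order tensor complementarity problem can have when the order $N$ and the dimension $I\ge2$ are fixed and the number $K$ of tensors grows. Counting representatives suggests the order $K^I$. We prove that the correct exponent is $I-1$ for every $N\ge3$. For arbitrary data and every $\varepsilon>0$, the solution set has $O(K^{I-1+\varepsilon})$ connected components. There are problems of type $\mathbb E$, and of type $\mathbb P$ for even $N$, with at least $(2K+1)^{I-1}$ stable solutions. For $N\ge5$ the $\varepsilon$ cannot be omitted. In contrast, the largest absolute value of the degree has exactly the order $K^{I-1}$ for every $N\ge3$.

**AMS subject classifications:** 90C33, 15A69, 52C45, 14P10

**Key words:** Generalized order tensor complementarity problem, number of solutions, stable solution, envelope, degree theory.

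## 1. Introduction

The vertical linear complementarity problem of Cottle and Dantzig [7], studied in lattice form by Gowda and Sznajder [8], attaches several affine constraints to each variable. Che, Qi and Wei [5] extended it to tensors. Given real tensors $\widehat{\mathcal A}=\{\mathcal A_1,\dots,\mathcal A_K\}$ of order $N$ and dimension $I$, and vectors $\widehat{\mathbf q}=\{\mathbf q_1,\dots,\mathbf q_K\}$, their generalized order tensor complementarity problem (GOTCP) asks for $\mathbf x\in\mathbb R^I$ with
$$
\mathbf x\wedge(\mathcal A_1\mathbf x^{N-1}+\mathbf q_1)\wedge\cdots\wedge(\mathcal A_K\mathbf x^{N-1}+\mathbf q_K)=\mathbf 0, \tag{1.1}
$$
where $\wedge$ is the componentwise minimum. They defined a degree for this problem and applied it to existence and stability.

For $K=1$, bounds of Bézout type on the number of solutions are known, even for generic polynomial data [10, 15]. The dependence on $K$, the parameter that separates (1.1) from the ordinary tensor complementarity problem, does not appear to have been studied. Each solution solves one of $K^I$ representative problems [5, Proposition 4.1], and Bézout's theorem allows $(K(N-1)+1)^I$ regular solutions. The order $K^I$ is attained if lower-order terms are admitted (Example 5.1). For matrices, convexity lowers it to $K^{\lfloor I/2\rfloor}$ (Proposition 5.1). For $N\ge3$, however, the feasible set need not even be connected.

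In this paper we determine the exponent for tensors. Fix $N\ge3$ and $I\ge2$. Let $s(K)$ be the largest number of stable solutions of (1.1), and let $c(K)$ be the largest number of connected components of its solution set. We prove that, for every $\varepsilon>0$,
$$
(2K+1)^{I-1}\le s(K)\le c(K)\le C_{N,I,\varepsilon}\,K^{I-1+\varepsilon}.
$$
For $N\ge5$ we also show that $s(K)=\Omega(K^{I-1}\alpha(K))$, where $\alpha$ is the inverse Ackermann function. The degree does not detect this extra factor, since its largest absolute value is $\Theta(K^{I-1})$.

One power of $K$ is saved because each constraint is monotone along every ray. In polar coordinates, the feasible set therefore lies between two envelopes of functions of $I-1$ variables. Halperin and Sharir [9] and Sharir [16] bounded the complexity of a single envelope. For two envelopes, Agarwal, Schwarzkopf and Sharir [1] treated two variables by passing to their overlay, and Koltun and Sharir [12] treated three variables. These two results correspond to $I\le4$, so we prove the estimate that we need in all dimensions. The proof uses the charging method of [9, 16] and the sampling method of Clarkson and Shor [6]. We solve the resulting recurrences by differentiating a growth exponent with respect to the sizes of the two families.

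Section 2 fixes the terminology, and Section 3 contains the estimate for two envelopes. The upper bounds are derived in Section 4. Section 5 gives the lower bounds and the result on the degree. Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Regular and stable solutions

Throughout, $I\ge2$ and $d=N-1$. The *terms* of row $i$ are $f_{i0}(\mathbf x)=x_i$ and the *tensor terms*
$$
f_{ik}(\mathbf x)=(\mathcal A_k\mathbf x^{d}+\mathbf q_k)_i,\qquad 1\le k\le K .
$$
With $F_i=\min_k f_{ik}$, problem (1.1) reads $F_1=\dots=F_I=0$. Each tensor term can be prescribed freely as a form of degree $d$ plus a constant. The vertical problem (VTCP) is the same problem with $J_i\ge1$ tensor terms in row $i$.

Following [5], we say that $\widehat{\mathcal A}$ is

- of *type $\mathbb R_0$* if (1.1) with $\widehat{\mathbf q}=\mathbf 0$ has only the zero solution;
- of *type $\mathbb E$* if for each nonzero $\mathbf x\ge\mathbf 0$ there is an $i$ such that $x_i$ and all $(\mathcal A_k\mathbf x^d)_i$ are positive;
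- of *type $\mathbb P$* if for each nonzero $\mathbf x$ there is an $i$ such that these numbers are all positive or all negative.

For type $\mathbb R_0$, the degree $\deg\widehat{\mathcal A}$ is the Brouwer degree of $F=(F_1,\dots,F_I)$ on a sufficiently large ball. It does not depend on $\widehat{\mathbf q}$ [5, proof of Theorem 3.1].

**Definition 2.1.** A solution is *stable* [5, Definition 5.2] if it is isolated and each of its neighborhoods contains a solution of every sufficiently close problem. It is *regular* if exactly one term vanishes in each row and these $I$ terms have independent gradients.

**Lemma 2.1.** *Regular solutions are stable. For fixed $\widehat{\mathcal A}$ and almost every $\widehat{\mathbf q}$, all solutions are regular.*

*Proof.* The first assertion follows from the implicit function theorem. For the second, apply Sard's theorem to every set of tensor terms on every coordinate subspace. For almost every $\widehat{\mathbf q}$, the terms vanishing at any point then have independent gradients. There are at most $I$ of them, and a solution needs one in each row. $\square$

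### 2.2. Two standard facts

The number of connected components of a semialgebraic set is bounded in terms of the number of variables and the number and degrees of the defining polynomials [4].

If $Y\subset\mathbb R^I$ is a smooth submanifold, then for almost every $\mathbf c$ the functions $\langle\mathbf c,\mathbf x\rangle$ and $\|\mathbf x-\mathbf c\|^2$ have only nondegenerate critical points on $Y$. This follows from Sard's theorem; see [14, §6]. If $Y$ is cut out by polynomials of bounded degree with independent gradients, the first fact bounds the number of these critical points.

## 3. An estimate for two envelopes

Let $M$ be a compact smooth manifold of dimension $m\ge1$ without boundary. A *system* consists of two finite families $G,H$ of smooth functions on $M$ and a smooth function $z$, called the *height*.

A *pair* $(A,B)$ consists of nonempty sets $A\subset G$ and $B\subset H$, and its *size* is $|A|+|B|$. Let $Z(A,B)$ be the set on which all members of $A$ agree and all members of $B$ agree. At a point of $Z(A,B)$, a member of $G\setminus A$ *ties* if it equals the common value of $A$, and *lies above* if it exceeds that value. The same words apply to $H\setminus B$ and $B$. The *level* of the point is $(i,j)$ if $i$ members of $G$ and $j$ members of $H$ lie above.

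**Definition 3.1.** A system is *$\nu$-admissible* if the following hold for every pair.

1. The $|A|+|B|-2$ differences defining $Z(A,B)$ have independent differentials at each of its points.
2. If $Z(A,B)$ has dimension one or two, then $z$ has at most $\nu$ critical points on it, and no member ties at any of them.
3. The set $Z(A,B)$ has at most $\nu$ connected components.

Thus $Z(A,B)$ is empty or a compact manifold of dimension $m+2-|A|-|B|$. Deleting members preserves admissibility. In this section all systems are $\nu$-admissible, and implied constants may depend on $m$ and $\nu$.

A *vertex* is a pair of size $m+2$ together with a point of $Z(A,B)$. An *edge pair* is a pair of size $m+1$. A *loop* is an edge pair together with a component of $Z(A,B)$ on which no member ties. A vertex or loop is *exposed* if its level is $(0,0)$. An edge pair is exposed if some point of its curve has that level.

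**Proposition 3.1.** *If $|G|,|H|\le n$, then for every $\varepsilon>0$ there are $O_\varepsilon(n^{m+\varepsilon})$ exposed vertices and exposed edge pairs.*

The proof occupies the rest of the section.

### 3.1. Classes and sampling

The *index* of a vertex or loop is the number of components of $Z(A,B)$ whose maximal height is larger than its own. Its *class* records whether it is a vertex or a loop, the number $a=|A|$, and the index. There are finitely many classes. Order them by putting vertices before loops, then by increasing $a$, and then by increasing index.

For real $n_1,n_2\ge1$, let $W_\tau(n_1,n_2)$ be the largest number of exposed objects of class $\tau$ in a system with $|G|\le n_1$ and $|H|\le n_2$. This function is finite and nondecreasing. Put
$$
W=\sum_\tau W_\tau,\qquad R_\tau(n_1,n_2)=(n_1+n_2)^m+\sum_{\sigma<\tau}W_\sigma(n_1,n_2).
$$

An exposed edge pair either has an exposed loop, or we reach an exposed vertex by moving from a point of level $(0,0)$ to the first tie. Hence
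$$
\#\{\text{exposed edge pairs}\}\le(m+2)\,W(n_1,n_2). \tag{3.1}
$$

Let $\ell$ be an integer with $1\le\ell\le\min(n_1,n_2)/(2m+4)$. Call an object *shallow* if it has a point of level $(i,0)$ with $i\le\ell$.

**Lemma 3.1.** *There are $O(\ell^aW_\tau(n_1/\ell,n_2))$ shallow objects in a class $\tau$ with $|A|=a$. There are $O(\ell^aW(n_1/\ell,n_2))$ shallow edge pairs with $|A|=a$. The symmetric statements hold with $G$ and $H$ exchanged.*

*Proof.* Keep each member of $G$ independently with probability $p=1/(4\ell)$. Fix a shallow object. With probability at least $\frac34p^a$, the set $A$ is kept and the members lying above are deleted. Independently, by Markov's inequality, at most $n_1/(2\ell)$ other members are kept with probability at least $\frac12$.

When both events occur, the sample has at most $n_1/\ell$ members and the object is exposed. A vertex or loop keeps its class. Take expectations, using (3.1) for edge pairs. $\square$

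**Lemma 3.2.** *Let $|A|\ge2$. Let $v\in Z(A,B)$ be a vertex, or a critical point of $z$ on the curve of an edge pair. Then some $g\in A$ has the following property. For $A'=A\setminus\{g\}$ and $g'\in A'$, the differential of $z$ on $Z(A',B)$ at $v$ is a positive multiple of that of $g-g'$.*

*Proof.* Since $dz$ vanishes on the tangent space of $Z(A,B)$ at $v$, we can write
$$
dz=\sum_{g\in A}\lambda_g\,dg+\sum_{h\in B}\mu_h\,dh,\qquad \sum\lambda_g=\sum\mu_h=0 .
$$
On $Z(A\setminus\{g\},B)$ this becomes $dz=\lambda_g\,d(g-g')$. Since $g$ ties at $v$, condition 2 gives $\lambda_g\ne0$. The $\lambda_g$ sum to zero, so one of them is positive. $\square$

### 3.2. The recurrences

**Lemma 3.3.** *For every class $\tau$ there are integers $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=m$ such that*
$$
W_\tau(n_1,n_2)=O\big(\ell^{\theta_1}W(n_1/\ell,n_2)+\ell^{m+1}R_\tau(n_1,n_2)\big), \tag{3.2}
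$$
$$
W_\tau(n_1,n_2)=O\big(\ell^{\theta_2}W(n_1,n_2/\ell)+\ell^{m+1}R_\tau(n_1,n_2)\big). \tag{3.3}
$$

*Proof.* Write $a=|A|$, $b=|B|$ and $W'=W(n_1/\ell,n_2)$.

**Vertices.** We take $(\theta_1,\theta_2)=(a-1,b-1)$. The argument for (3.3) is that for (3.2) with the families exchanged, so we prove only (3.2).

If $a=1$, the single member of $A$ is determined by the position of the exposed vertex. Replacing $G$ by one of its members does not decrease the count, which is therefore at most $W'$.

Let $a\ge2$, and let $(A,B,v)$ be an exposed vertex of class $\tau$. Choose $g$ by Lemma 3.2, and walk from $v$ along the curve $Z(A',B)$ in the direction of increasing height. Initially $g$ is the only member lying above. Stop at the first of these events:

1. a critical point of $z$;
2. a tie with a member of $H$;
3. another tie with $g$;
4. the $\ell$th tie with a member of $G\setminus A$.

The walk stops because the curve is compact. All its points are shallow, and $g$ lies above in its interior.

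From any later point of the walk, we recover $v$ by descending along the curve to the next point of level $(0,0)$. There are at most two descending directions, and $g$ is the unique member that ties at $v$. Also, the pair of a vertex contains at most $m+2$ edge pairs. Hence each vertex, and each critical point of an edge pair, is met by $O(1)$ walks. We count the four cases by Lemma 3.1.

In case 1, the walk ends at one of at most $\nu$ critical points of a shallow edge pair with $a-1$ members of $G$. In case 2, it ends at a shallow vertex with $a-1$ members of $G$. These cases contribute $O(\ell^{a-1}W')$.

In case 3, it ends at a higher point of $Z(A,B)$, which is a shallow vertex of smaller index. This contributes $O(\ell^aR_\tau)$.

In case 4, it meets $\ell$ shallow vertices with $a$ members of $G$. There are $O(\ell^aW')$ such vertices in all, so the contribution is $O(\ell^{a-1}W')$.

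**Loops.** We take $(\theta_1,\theta_2)=(a-1,b)$. Then (3.3) follows directly from Lemma 3.1. If $a=1$, there are at most $\nu n_2^m$ exposed loops, which gives (3.2). Assume that $a\ge2$.

*A forest of cells.* Fix a pair $(A',B)$ of size $m$, with surface $\Sigma=Z(A',B)$. The other members tie along smooth closed curves in $\Sigma$. These cross transversally, and no three pass through one point. Call the components of their complement *cells*. The set of members lying above is constant on each cell.

For each cell $\Omega$, fix a highest point $w$ of its closure. If $w\in\Omega$, then $w$ is a critical point of $z$ on $\Sigma$. If $w$ lies on a tie curve that is not a loop, then following that curve to a crossing shows that $\overline\Omega$ contains a vertex. In these two cases call $\Omega$ a *root*.

Otherwise $w$ lies on a loop, one whole side of which borders $\Omega$. Call the cell on the other side the *parent* of $\Omega$. By condition 2, there are points near $w$ that are higher than $w$, and they must lie in the parent. So the maximal height increases strictly from a cell to its parent. We obtain a forest whose edges correspond to distinct loops.

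*Chains.* Let $(A,B,\gamma)$ be an exposed loop of class $\tau$. Apply Lemma 3.2 at a highest point of $\gamma$, obtaining $g$ and $\Sigma=Z(A',B)$. Let $\Omega_1$ be the cell beside $\gamma$ on which $g$ lies above. No other member lies above on $\Omega_1$, and $\Omega_1$ reaches higher than $\gamma$.

Pass to successive parents $\Omega_2,\Omega_3,\dots$, and let $\gamma_t$ be the loop between $\Omega_t$ and its parent. End the chain at the first $\Omega_t$ for which one of the following holds:

1. $\Omega_t$ is a root;
2. $\gamma_t$ is a tie curve of a member of $H$;
3. $\gamma_t$ is a tie curve of $g$;
4. $t=\ell$ and none of the above holds.

All cells of the chain are shallow, and $g$ lies above on each of them. By continuity, the vertices and loops in their closures are shallow too.

*Each cell belongs to at most $\nu2^\nu$ chains.* For fixed $(A',B)$, each $g$ gives at most $\nu$ chains. Fix a cell $\Omega$. For every $g$ that has a chain through $\Omega$, select one such chain and cut it off at $\Omega$. The selected chains form a tree rooted at $\Omega$. The first cell of one chain cannot lie on another, because only its own member lies above there. So the first cells are distinct leaves.

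Consider the chain of $g$. Each branch leaving it leads to a leaf on which $g$ does not lie above, and so contains an edge across a tie curve of $g$. There are at most $\nu$ such curves, and hence at most $\nu$ such branches.

Now descend from $\Omega$, choosing children uniformly at random. If the nonleaf cells on the way to a given leaf have $e_1,e_2,\dots$ children, that leaf is reached with probability
$$
\prod_j e_j^{-1}\ge2^{-\sum_j(e_j-1)}\ge2^{-\nu}.
$$
There are therefore at most $2^\nu$ leaves, which proves the claim.

*Counting.* A vertex or loop belongs to $O(1)$ surfaces given by subpairs of its pair, and borders at most four cells in each. It therefore borders $O(1)$ chains.

In case 1, charge $\gamma$ to a critical point on $\Sigma$ or to a shallow vertex. There are at most $\nu(n_1+n_2)^m$ such critical points in all. In case 2, charge it to $\gamma_t$, which has $a-1$ members of $G$. In case 3, charge it to $\gamma_t$, which has the pair $(A,B)$ and a smaller index. All these vertices and loops have classes before $\tau$. By Lemma 3.1, the three cases contribute $O(\ell^{m+1}R_\tau)$.

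In case 4, the chain borders $\ell$ distinct shallow loops with $a$ members of $G$. This contributes $O(\ell^{-1}\ell^aW')$, and (3.2) follows. $\square$

### 3.3. Solving the recurrences

The pair $(\theta_1,\theta_2)$ may change from one application of Lemma 3.3 to the next. We therefore use the two inequalities simultaneously instead of iterating them.

*Proof of Proposition 3.1.* For $\xi,\eta>0$ define, with $n$ real,
$$
V_\tau(\xi,\eta)=\limsup_{n\to\infty}\frac{\log\big(1+W_\tau(n^\xi,n^\eta)\big)}{\log n},\qquad V=\max_\tau V_\tau .
$$
The function $V$ is finite, nondecreasing and positively homogeneous of degree one. In particular, $\phi(\xi)=V(\xi,1)$ is differentiable almost everywhere. Let $\xi>1$ be a point of differentiability, and suppose that $\phi(\xi)>m\xi$.

Let $\tau$ be the first class with $V_\tau(\xi,1)=\phi(\xi)$. Then $R_\tau(n^\xi,n)=O(n^{\phi(\xi)-\kappa})$ for some $\kappa\in(0,1)$. Apply Lemma 3.3 with $\ell=\lceil n^t\rceil$, where $0<t<\kappa/(m+1)$. The terms containing $R_\tau$ have exponent less than $\phi(\xi)$, so
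$$
\phi(\xi)\le\theta_1t+\phi(\xi-t),\qquad
\phi(\xi)\le\theta_2t+(1-t)\,\phi\Big(\frac{\xi}{1-t}\Big).
$$
Letting $t\to0$ gives $\phi'(\xi)\le\theta_1$ and $\phi(\xi)-\xi\phi'(\xi)\le\theta_2$. Hence
$$
\phi(\xi)\le\theta_1\xi+\theta_2\le m\xi,
$$
a contradiction.

Thus $\phi(\xi)\le m\xi$ for almost every $\xi>1$, and $\phi(1)\le m$ by monotonicity. Together with (3.1), this proves the proposition. $\square$

## 4. Upper bounds

A *corner* of a finite family of smooth functions on $\mathbb R^I$ is a point at which all are nonnegative and exactly $I$ vanish, with independent gradients.

**Lemma 4.1.** *If each of $f_1,\dots,f_n$ is a form of degree $d$ plus a constant, then the family has $O_{d,I,\varepsilon}(n^{I-1+\varepsilon})$ corners.*

*Proof.* By Bézout's theorem, any $I$ of the functions define at most $d^I$ corners. Corners persist under small changes of the coefficients. After such a change and a positive rescaling, we may assume that $f_j=\pm1-g_j$ with generic forms $g_j$.

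Let $G$ consist of the forms with constant $+1$, and $H$ of those with constant $-1$. If a family is empty, give it one auxiliary generic form. Restrict the forms to the unit sphere, so that $m=I-1$.

Condition 1 of Definition 3.1 holds by parametric transversality. Take $z(\mathbf u)=\langle\mathbf c,\mathbf u\rangle$ with $\mathbf c$ generic. The vectors $\mathbf c$ normal to $Z(A,B)$ at some point where a member ties form a set of dimension at most $I-1$, so they are avoided. By Section 2.2, the system is $\nu$-admissible with $\nu$ depending only on $d$ and $I$.

A corner is nonzero. Write it as $r\mathbf u$ with $r>0$ and $\|\mathbf u\|=1$. The inequalities $f_j\ge0$ become
$$
g_j(\mathbf u)\le r^{-d}\quad(g_j\in G),\qquad g_j(\mathbf u)\le-r^{-d}\quad(g_j\in H).
$$
Let $A\subset G$ and $B\subset H$ be the sets where equality holds, so that $|A|+|B|=m+1$. If both are nonempty, $(A,B)$ is an exposed edge pair. If $B$ is empty, choose $h\in H$ maximal at $\mathbf u$. Then $(A,\{h\},\mathbf u)$ is an exposed vertex. The case of empty $A$ is symmetric.

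By Proposition 3.1, only $O(n^{I-1+\varepsilon})$ sets of $I$ functions define a corner. $\square$

The next theorem requires no regularity or boundedness of the solution set.

**Theorem 4.1.** *For fixed $N\ge2$, $I\ge2$ and $\varepsilon>0$, the solution set of every problem (1.1) has at most $C_{N,I,\varepsilon}K^{I-1+\varepsilon}$ connected components.*

*Proof.* The solution set is closed and semialgebraic. Let $X_1,\dots,X_p$ be its components. Choose $T$ so that each has a point of norm at most $T-3$, and let $\mathbb B$ be the closed ball of radius $T$ about the origin. The compact sets $X_j\cap\mathbb B$ have disjoint open neighborhoods $U_j$. Choose $\delta>0$ such that $\max_i|F_i|\ge3\delta$ on $\mathbb B\setminus\bigcup_jU_j$.

Add to each term, including the terms $f_{i0}$, a constant of absolute value less than $\delta$. Denote the results by $\tilde f_{ik}$, and put $\tilde F_i=\min_k\tilde f_{ik}$. By Sard's theorem, the constants can be chosen so that every set
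$$
Y(J,\sigma)=\{\mathbf x:\tilde f_{ik}(\mathbf x)=\sigma_i\delta\ \text{ for }(i,k)\in J\},\qquad\sigma\in\{\pm1\}^I,
$$
is cut out by equations with independent gradients. Choose $\mathbf c$ with $\|\mathbf c\|<1$ so that $\|\mathbf x-\mathbf c\|^2$ has $O(1)$ critical points on each of these sets.

The compact set
$$
D=\{\mathbf x\in\mathbb B:|\tilde F_i(\mathbf x)|\le\delta\text{ for all }i\}
$$
contains every $X_j\cap\mathbb B$ and lies in $\bigcup_jU_j$. So each $D\cap U_j$ is compact and has a point nearest to $\mathbf c$. These $p$ points are distinct and have norm less than $T$. We count them.

Let $\mathbf x$ be one of them. Put $\sigma_i=1$ if $\tilde F_i(\mathbf x)=\delta$, and $\sigma_i=-1$ otherwise. Then $\tilde f_{ik}(\mathbf x)\ge\sigma_i\delta$ for all $i,k$. Let $J$ be the set of indices with equality. On $Y(J,\sigma)$ near $\mathbf x$, we have $\tilde F_i=\sigma_i\delta$ in the rows that meet $J$, and $|\tilde F_i|<\delta$ in the others. Hence $Y(J,\sigma)$ lies locally in $D\cap U_j$, and $\mathbf x$ is a critical point of $\|\mathbf x-\mathbf c\|^2$ on it.

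There are $O(K^{I-1})$ choices of $(J,\sigma)$ with at most $I-1$ tensor terms, and each gives $O(1)$ points. In the remaining case, $J$ consists of exactly $I$ tensor terms. Then $\mathbf x$ is a corner of the $IK$ functions $\tilde f_{ik}-\sigma_i\delta$ with $k\ge1$. Apply Lemma 4.1 for each of the $2^I$ sign vectors. $\square$

**Remark 4.1.** The proof allows each $f_{i0}$ to be any polynomial of degree at most $d$. The bound therefore also holds for the two extended GOTCPs proposed in [5, (6.2) and (6.3)].

When the rows have different lengths, the saving comes from the shortest row.

**Corollary 4.1.** *A VTCP with $J_1\le\dots\le J_I$ has $O_{N,I,\varepsilon}(J_1^{\varepsilon}J_2\cdots J_I)$ regular solutions.*

*Proof.* Split the tensor terms of row $i$ into $\lceil J_i/J_1\rceil$ groups of size at most $J_1$. Every regular solution is a regular solution of a subproblem with one group from each row. Repeating terms turns that subproblem into a GOTCP with $K=J_1$ and the same solution set. Multiply the bound of Theorem 4.1 by the number of subproblems. $\square$

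## 5. Lower bounds and the degree

For $N\ge3$, put $\rho=2\lfloor d/2\rfloor$, so that $2\le\rho\le d$, and define
$$
p_k(y)=\prod_{j=\rho(k-1)+1}^{\rho k}(y-j),\qquad1\le k\le K .
$$
The function $\min\{y,p_1(y),\dots,p_K(y)\}$ vanishes exactly at $0,1,\dots,\rho K$. At the zero $j$, exactly one of its terms vanishes, and the derivative of that term has sign $(-1)^j$.

**Example 5.1.** If lower-order terms are admitted, we may take $f_{ik}=p_k(x_i)$. This polynomial problem has $(\rho K+1)^I$ regular solutions. So Theorem 4.1 fails for the polynomial version of the GOTCP proposed in [5, Section 6].

**Theorem 5.1.** *Let $N\ge3$ and $I\ge2$.*

*(a) For every $K$, some problem (1.1) with $\widehat{\mathcal A}$ of type $\mathbb E$ has exactly $(\rho K+1)^{I-1}$ solutions, all regular. For even $N$, this $\widehat{\mathcal A}$ is of type $\mathbb P$.*

*(b) For $N\ge5$, there are problems (1.1) with $\Omega(K^{I-1}\alpha(K))$ regular solutions.*

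*Proof.* (a) For $i<I$, take the forms
$$
f_{ik}=(x_i+x_I)^{d-\rho}\,x_I^{\rho}\,p_k(x_i/x_I). \tag{5.1}
$$
In the last row take $f_{I1}=x_I^d-1$, and $f_{Ik}=x_I^d+1$ for $k\ge2$. This row forces $x_I=1$. The other rows then say that $x_i\in\{0,\dots,\rho K\}$. One term vanishes in each row, and the Jacobian matrix is triangular with nonzero diagonal.

If $x_I\ne0$, the last row satisfies the condition in the definition of type $\mathbb E$, and of type $\mathbb P$ when $d$ is odd. If $x_I=0$, the forms (5.1) equal $x_i^d$, and any row with $x_i\ne0$ serves.

(b) We use a theorem of Shor (see [2]): there are families of $n$ real polynomials of degree four whose pointwise minimum passes from one polynomial to another $\Omega(n\alpha(n))$ times.

Take $n=2K$. After translating the variable, adding a common constant and perturbing slightly, we may assume that $\Omega(K\alpha(K))$ of these breakpoints have positive abscissa and height, and are transversal crossings of exactly two graphs. A random division into two groups of size $K$ separates any two polynomials with probability more than $\frac12$. Fix a division for which at least half of these breakpoints involve both groups.

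Assign the groups to rows $I-1$ and $I$, replacing each polynomial $P$ by
$$
x_I^d\,P(x_{I-1}/x_I)-1 .
$$
This is a tensor term because $d\ge4$. A breakpoint $(y,w)$ involving both groups gives the point $x_I=w^{-1/d}$, $x_{I-1}=yx_I$. There, exactly one term vanishes in each of the two rows, and the other terms are positive. The two gradients are independent because the crossing is transversal.

Using (5.1) for $i\le I-2$ multiplies the number of regular solutions by $(\rho K+1)^{I-2}$. $\square$

**Remark 5.1.** Using the shortest row as the last row in (a) shows that Corollary 4.1 is sharp for $N\ge3$, up to the factor $J_1^\varepsilon$.

**Remark 5.2.** It is asserted at the end of [5, Section 5] that type $\mathbb P_0$, which includes type $\mathbb P$, allows at most one isolated solution. That argument needs uniqueness for type $\mathbb P$, which fails already for $K=1$ [3]. Theorem 5.1(a) shows that, for even $N\ge4$, type $\mathbb P$ does not even lower the exponent of $K$.

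For comparison, we record the matrix case.

**Proposition 5.1.** *For $N=2$, both $s(K)$ and $c(K)$ are $\Theta(K^{\lfloor I/2\rfloor})$.*

*Proof.* The solution set is a union of faces of a pointed polyhedron defined by $I(K+1)$ inequalities. Each component contains a vertex, so the upper bound theorem [13] gives $O(K^{\lfloor I/2\rfloor})$.

For $I=2$, assign the terms $x_2-2lx_1+l^2$, $1\le l\le2K$, alternately to the two rows. At $(j+\frac12,\,j(j+1))$ the $l$th term equals $(l-j)(l-j-1)$. This gives $2K-1$ regular solutions. Take the direct sum of $\lfloor I/2\rfloor$ copies, adding a row with tensor terms $x_I+1$ if $I$ is odd. $\square$

Finally, we determine how many solutions the degree can guarantee. The lattice construction below is modeled on Khovanskii's extremal vector fields [11].

**Theorem 5.2.** *Let $N\ge3$ and $I\ge2$. With the maximum taken over all $\widehat{\mathcal A}$ of type $\mathbb R_0$ consisting of $K$ tensors,*
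$$
\frac{(\rho K+1)^{I-1}}{2I}\le\max|\deg\widehat{\mathcal A}|\le(dK+1)^{I-1}.
$$
*In particular, some $\widehat{\mathcal A}$ has at least $(\rho K+1)^{I-1}/(2I)$ solutions for almost every $\widehat{\mathbf q}$.*

*Proof.* Type $\mathbb R_0$ is an open condition, and the degree is locally constant. For the upper bound we may therefore assume that, on the unit sphere, every subfamily of the forms $x_i$ and $(\mathcal A_k\mathbf x^d)_i$ has independent differentials at its common zeros.

Take the constants to be zero in the first $I-1$ rows, and negative and generic in the last. A solution is nonzero, exactly one form vanishes there in each of the first $I-1$ rows, and $x_I>0$. By Bézout's theorem, the solutions lie on at most $(dK+1)^{I-1}$ rays in the nonnegative orthant. On each ray the last row vanishes at most once, through a single term with nonzero radial derivative. So all solutions are regular, and each contributes $\pm1$ to the degree.

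For the lower bound, write $|\mathbf x|=x_1+\dots+x_I$ and let $L\in\{\frac12,\frac32,\dots\}$. For $0\le t\le1$, consider the polynomial terms
$$
f^t_{ik}(\mathbf x)=(|\mathbf x|+t)^d\,p_k(y_i),\qquad\mathbf y=\frac{L\mathbf x}{|\mathbf x|+t}.
$$
A point $\mathbf x\ge\mathbf 0$ with $|\mathbf x|+t>0$ is a solution exactly when $\mathbf y\in\Lambda=\{0,\dots,\rho K\}^I$.

For $t=0$ the terms are forms, and $|\mathbf y|=L$ is not an integer. They therefore define a family $\widehat{\mathcal A}_L$ of type $\mathbb R_0$. For $t>0$ the solutions are the points $t\mathbf y/(L-|\mathbf y|)$ with $\mathbf y\in\Lambda$ and $|\mathbf y|<L$. They are bounded uniformly in $t$.

At $t=1$, the map $\mathbf x\mapsto\mathbf y$ has Jacobian determinant $L^I(|\mathbf x|+1)^{-I-1}>0$. So the solution belonging to $\mathbf y$ has local degree $(-1)^{|\mathbf y|}$, and homotopy invariance gives
$$
\deg\widehat{\mathcal A}_L=\sum_{\mathbf y\in\Lambda,\ |\mathbf y|<L}(-1)^{|\mathbf y|}.
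$$
Let $j$ be a most frequent value of $|\mathbf y|$ on $\Lambda$. Then $j\ge1$, and it occurs at least
$$
\frac{(\rho K+1)^I}{\rho KI+1}\ge\frac{(\rho K+1)^{I-1}}{I}
$$
times. The degrees for $L=j-\frac12$ and $L=j+\frac12$ differ by this frequency, so one of them has at least half that absolute value. The last assertion follows from Lemma 2.1. $\square$

## 6. Concluding remarks

In fixed dimension $I\ge2$ and fixed order, the largest number of regular solutions grows with exponent $\lfloor I/2\rfloor$ in $K$ for matrices, $I-1$ for tensors of order at least three, and $I$ for polynomials of degree at least two.

Two questions are not settled here. For $N\ge5$, the ratio $s(K)/K^{I-1}$ is only shown to lie between constant multiples of $\alpha(K)$ and $K^\varepsilon$. For $N=3$ and $N=4$, our results do not decide whether this ratio is bounded.
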